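# Efficient Lossless Vertical Federated Learning Must Leak Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical federated learning (VFL) lets parties that hold different features of the same samples train one model. Many VFL algorithms avoid homomorphic encryption by exchanging masked intermediate results, and aim to be efficient, lossless and secure at once. We prove that no protocol achieves all three goals information-theoretically, even with a fully trusted mediator, and we determine the unavoidable leakage.

Consider ridge regression with $n$ samples, condition number $\kappa$ and accuracy $\epsilon$. We give a passive attack on every protocol in which the attacker exchanges at most $n^2/\mathrm{poly}(\kappa)$ bits. On random whitened data, it reconstructs $\Omega(\sqrt\kappa\log(1/\epsilon))$ of the other parties' features, up to rotation. The optimal leakage is $\Theta(n\sqrt\kappa\log(1/\epsilon))$ bits, a factor $\sqrt\kappa$ more than the trained model contains. An accelerated form of backward updating attains it without any masking. We also show that statistical security with error $\delta$ costs $\Theta(n^2\log(1/\delta))$ bits, the price of uploading the Gram matrix, even when $\kappa=3$ and the secret is a single bit.

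## 1 Introduction

Two designs dominate VFL. The first computes on ciphertexts using homomorphic encryption (Hardy et al. 2017), which is expensive. The second exchanges intermediate results directly. A representative is the VFB² framework of Zhang, Gu, Deng and Huang (2021). It sums local predictions under random masks and sends the loss derivative $\vartheta$ backward to every party. The resulting model is as accurate as a centrally trained one.

The security argument for VFB² is that the messages admit infinitely many explanations, because rotating a party's features and weights leaves them unchanged. This does not limit what the messages reveal up to rotation. Attacks on particular protocols are now well known (Luo et al. 2020; Hu et al. 2022; Ye et al. 2022). Each leaves open whether better masks, decoy queries or a trusted aggregator would remove the leakage. Thus the basic question remains: **can any lossless protocol communicate as little as an iterative method while revealing only the model?**

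Existing lower bounds do not answer it. Bounds for distributed optimization count bits or rounds (Tsitsiklis and Luo 1987; Arjevani and Shamir 2015; Alistarh and Korhonen 2020), but long transcripts can be uninformative. Bounds under differential privacy concern the loss of statistical accuracy (Auddy, Cai and Chakraborty 2026). Tradeoffs between privacy and communication are known for certain discrete functions (Kushilevitz 1992; Ada et al. 2012).

The closest results are the lower bounds for private information retrieval (Chor et al. 1998) and statistically secure computation (Damgård, Larsen and Nielsen 2019). There, a party must send its whole input because it cannot know which part matters. Optimization is different, since the optimal residual is a certificate of $n$ numbers that tells each party exactly which part of its input matters. For the median, such structure does give a short protocol whose transcript can be simulated from the output (Aggarwal, Mishra and Pinkas 2004).

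We show that regression has no such protocol. Our contributions are as follows.

- We give a feature inference attack that applies to arbitrary interactive protocols, including those with a trusted mediator.
- We determine the optimal leakage of communication-efficient lossless VFL up to a constant factor. Backward updating in the clear, once accelerated and quantized, is optimal.
- We determine the communication needed for statistical security. Uploading the entire Gram matrix is optimal up to a constant factor.

**Notations.** $P_V$ is the orthogonal projection onto a subspace $V$, and $V\ominus S=V\cap S^\perp$. The norm $\|\cdot\|$ is Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, and $n$ is even and sufficiently large.

## 2 Problem Formulation

Party 1 is the curious party and holds a feature matrix $X_1$ with $n$ rows. The features of all other parties form $X_2$. We study ridge regression, one of the problems solved by VFB²:

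$$\min_{w_1,w_2}\ \tfrac12\|X_1w_1+X_2w_2-y\|^2+\tfrac\lambda2\left(\|w_1\|^2+\|w_2\|^2\right).\tag{P}$$

We normalize so that $\|X_1\|,\|X_2\|,\|y\|\le1$ and $0<\lambda\le1$. The condition number is at most $\kappa=1+2/\lambda$. The solution is

$$w_i^*=X_i^\top\alpha,\qquad \alpha=H^{-1}y,\qquad H=X_1X_1^\top+X_2X_2^\top+\lambda I.$$

The vector $-\lambda\alpha$ lists the values of $\vartheta$ at the optimum.

Party 1 interacts with an **environment** that knows $X_2$ and $y$ and has unlimited computing power. The environment includes the other parties, aggregation trees, dealers of correlated randomness, the scheduler and any trusted mediator. Both sides may randomize, and messages are self-delimiting bit strings. The **view** of party 1 consists of its input, its coins and the transcript $\Pi$.

**Given:** vertically partitioned data $(X_1,X_2)$ and labels $y$.

**Learn:** a block $\widehat w_1$, computed from the view of party 1.

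**Lossless Constraint:** $\|\widehat w_1-w_1^*\|\le\epsilon$ with probability at least $2/3$.

The **upload** $\mathsf U$ is the maximum number of bits sent by party 1. The environment may send arbitrarily many. For random data, the **leakage** is $\mathsf L=I(X_2;\text{view})$.

## 3 Attack Framework

Suppose that $X_1$ and $X_2$ have orthonormal columns. Write

$$A=X_1X_1^\top,\qquad B=X_2X_2^\top,\qquad p=X_1w_1^*,\qquad p'=X_2w_2^*.$$

Then $A$ and $B$ are projections, and $p,p'$ are the two sides' fitted values. The attack has two components. Party 1 runs both offline, after following the protocol honestly.

**Exposure Mechanism:** An arbitrary message need not resemble a matrix-vector product. We therefore associate with round $t$ a subspace $S_t$, outside which the transcript says little about $A$. The construction adapts the density-restoring partitions of Göös, Pitassi and Watson (2017).

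Set

$$\ell=\lfloor\lambda^{-1/2}\rfloor,\quad J=2\ell+1,\quad \eta=\frac1{512\ell^2},\quad \xi=\frac{\eta}{24J},\quad \gamma=c_0\xi^2,$$

where $c_0$ is a small absolute constant. Fix a finite $n^{-2}$-net $\mathcal N$ of the unit sphere, and let $\zeta=e^{-n}|\mathcal N|^{-J}$.

> **Algorithm 1: Exposure.** Start with $S=S_0=\{0\}$. For $t=1,2,\dots$, read the transcript through the $t$-th message of party 1 and repeat the following steps.
>
> 1. Let $\rho$ be the prior law of $A$ conditioned on its restriction to $S$. Let $f$ be the density, relative to $\rho$, of the posterior law of $A$ given the transcript read so far and all earlier records.
> 2. For $G\in\mathcal N^J$, put $f_G=\mathbb E_\rho[f\mid AG]$. If every event $\{f_G>e^{\gamma n}\}$ has posterior probability less than $\zeta$, set $S_t=S$ and go to the next $t$.
> 3. Otherwise take the first offending $G$ and record whether the true $A$ satisfies $f_G>e^{\gamma n}$. If it does, also record $AG$ and add the columns of $G$ and $AG$ to $S$.

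The subspaces $S_t$ are nested and $A$-invariant.

**Peeling Mechanism:** We will show that $P_{S_t^\perp}p$ always lies close to the other parties' feature space. We will also show that its norm can only decrease slowly. Losslessness forces the norm to become small, so it must pass through many intermediate values. Differences between these intermediate vectors are mutually orthogonal, and each reveals a new feature.

> **Algorithm 2: Peeling with tolerance $\sigma$.** Let $\theta=4K/(\sigma^2\ell)$, where $K$ is the absolute constant in (6). Put $\widehat e_t=P_{S_t^\perp}X_1\widehat w_1$ and $t_0=0$. For $j=0,1,\dots$, while $\|\widehat e_{t_j}\|^2\ge\epsilon$:
>
> 1. Let $t_{j+1}$ be the first $t$ with $\|\widehat e_t\|^2\le(1-\theta)\|\widehat e_{t_j}\|^2$. Stop if there is none.
> 2. Output $\widehat e_{t_j}-\widehat e_{t_{j+1}}$, normalized to unit length.

## 4 Backward Updating with Optimal Leakage

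The matching protocol applies Nesterov's method (Nesterov 2004) to $H\alpha=y$. As in backward updating, each side forms its weights from one received scalar per sample. Rounding errors are fed back so that a constant number of bits per scalar suffices. This follows the idea of differential quantization (Lin, Kostina and Hassibi 2022).

Sequences vanish at negative times, and $z$ denotes the delay operator. Put

$$\tau=\kappa^{-1/2},\qquad \beta=\frac{1-\tau}{1+\tau},\qquad D=(1-z)(1-\beta z),\qquad N=\frac{z(1+\beta-\beta z)}{2+\lambda}.$$

Nesterov's iterates $x$ and gradients $g$ satisfy $Dx=-Ng$.

> **Algorithm 3: Quantized accelerated backward updating.** Side $i\in\{1,2\}$ keeps a private sequence $x^i$ and a public approximation $\widehat x^i$. Write $\widehat x=\widehat x^1+\widehat x^2$. For $t=0,\dots,T$:
>
> 1. Side $i$ computes $x^i_t$ from $Dx^i=-Ng^i$.
> 2. It computes the value of $(D^2\widehat x^i)_t$ that would make $\widehat x^i_t=x^i_t$, and sends a quantized version $m^i_t$.
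> 3. Both sides define $\widehat x^i_t$ by $(D^2\widehat x^i)_t=m^i_t$.
> 4. They set $w_i=X_i^\top\widehat x_t$, $\ g^1_t=X_1w_1$ and $g^2_t=X_2w_2+\lambda\widehat x_t-y$.

The quantizer is specified in Supplement C.

## 5 Theoretical Analysis

We first state the conditions for the lower bound. All proofs are in the supplementary materials.

**Assumption 1 (Whitened random features).** $X_1,X_2\in\mathbb R^{n\times n/2}$ are independent, uniformly random matrices with orthonormal columns. The label vector $y$ is any fixed unit vector.

Since $y$ may be public, party 1 can be either active or passive.

**Assumption 2 (Efficient and lossless protocol).** The lossless constraint holds with $\epsilon\le1/\kappa$. Moreover, $n\ge C\kappa^7$ and $\mathsf U\le cn^2/\kappa^7$.

**Definition 1 (Feature reconstruction).** An attack *reconstructs $m$ features with tolerance $\sigma$* if it outputs $m$ orthonormal vectors in $\mathbb R^n$, each within distance $\sigma$ of the column space of $X_2$.

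Such vectors match $m$ columns of a rotation of $X_2$ with mean squared error at most $2\sigma^2$. A blind guess has distance about $1/\sqrt2$ from that column space.

**Theorem 1.** *Let $0<\sigma\le1/2$ and $\kappa\ge C\sigma^{-4}$. Under Assumptions 1 and 2, either $\mathsf L>cn^2/\kappa^7$, or with probability at least $1/2$ Algorithms 1 and 2 reconstruct*

$$m\ge c\,\sigma^2\sqrt\kappa\,\log(1/\epsilon)$$

*features with tolerance $\sigma$. In particular, for $\kappa\ge C$,*

$$\mathsf L\ \ge\ c\,\min\left\{n\sqrt\kappa\log(1/\epsilon),\ n^2/\kappa^7\right\}.$$

If party 1 also receives at most $cn^2/\kappa^7$ bits, apart from data-independent setup, then the first alternative is impossible and the attack succeeds.

**Theorem 2.** *Let $2^{-n}\le\epsilon\le1/\kappa$. On every input, Algorithm 3 computes both blocks to accuracy $\epsilon$ with $O(n\sqrt\kappa\log(1/\epsilon))$ bits in total. Under Assumption 1, its leakage obeys the same bound. No attack on it reconstructs more than $O(\sqrt\kappa\log(1/\epsilon))$ features with tolerance $1/2$ and probability $1/2$.*

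**Remark 1.** Let $\kappa\ge C$ and $\epsilon\le1/\kappa$. For every upload budget between $Cn\sqrt\kappa\log(1/\epsilon)$ and $cn^2/\kappa^7$, the optimal leakage under Assumption 1 is

$$\Theta\!\left(n\sqrt\kappa\log(1/\epsilon)\right).$$

Across this range, extra communication and a trusted mediator gain only a constant factor. An $\epsilon$-accurate model can be written in $O(n\log(1/\epsilon))$ bits, so for large $\kappa$ almost all of the leakage is caused by training.

**Remark 2.** The attack need not run in polynomial time, and this cannot be improved in general. A mediator can hide the iterates from a computationally bounded party by encrypting them with an additively homomorphic scheme. Theorem 1 shows that masking, secret sharing and trust cannot reproduce this protection information-theoretically.

## 6 Security Analysis

We now ask what it costs to remove the excess leakage. The threat model is honest-but-curious, without collusion. To make the lower bound stronger, we allow party 1 to learn all of $\alpha$.

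**Definition 2 (Statistical security).** A protocol is *$(\epsilon,\delta)$-secure* if both conditions hold:

- On every input, $\|\widehat w_1-w_1^*\|\le\epsilon$ with probability at least $1-\delta$.
- Any two inputs with the same $X_1$ and the same $\alpha$ give views within total variation distance $\delta$.

Here the labels are held by the environment only.

**Theorem 3.** *Let $\lambda=1$, $\epsilon\le1/(360n)$ and $0<\delta\le n^{-3}$. Every $(\epsilon,\delta)$-secure protocol has*

$$\mathsf U\ge c\,n^2\log(1/\delta).$$

*This holds even if $X_1$ is square with singular values in $[2^{-1/2},1]$ and $X_2\in\{0,I\}$. Conversely, for every $\lambda\in(0,1]$ there is an $(\epsilon,\delta)$-secure protocol with $O(n^2\log(n\kappa/(\epsilon\delta)))$ bits of communication.*

The two bounds match when $\epsilon\ge\delta^{O(1)}$.

**Feature security:** In the hard instance, $X_1$ and $\alpha$ determine the whole input except for the bit that selects $X_2$. Algorithm 3 solves this instance with $O(n\log(1/\epsilon))$ bits, the order of the output length. The quadratic cost is therefore due entirely to hiding that bit.

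## 7 Conclusion

Efficient lossless VFL must reveal features, and accelerated backward updating reveals the least possible amount up to a constant factor. Statistical security costs as much as uploading the Gram matrix. Our lower bounds use the squared loss and specific hard distributions, so they constrain general-purpose protocols and do not describe every dataset. We have not optimized the factor $\kappa^7$, and it remains open whether Theorem 1 extends to all uploads below $cn^2$.

# Supplementary Materials

## A Preliminaries

We use four standard facts.

**(F1) Rectangle property.** The probability of a transcript factors into a term depending on each side's input. With independent inputs, the two sides remain independent given any transcript prefix.

**(F2) Conditioning.** Let $A$ be a uniformly random projection of rank $n/2$. After adaptive queries $v\mapsto Av$, let $S$ be the span of the queries and answers. Then $S$ is $A$-invariant. By rotation invariance, $A$ restricted to $S^\perp$ is a uniformly random projection of the remaining rank.

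**(F3) Concentration** (Meckes 2019). On a unit sphere of dimension at least $n/2$, or on $SO(n)$ with the Frobenius metric, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-cnt^2}$.

**(F4) Small balls** (Szarek 1982). Independent uniformly random projections $A,A'$ of rank $n/2$ satisfy $\Pr(\|A-A'\|\le r)\le(Cr)^{n^2/4}$.

**Lemma 1.** *Under Assumption 1, if an attack reconstructs $m\ge1$ features with tolerance $1/2$ and probability at least $1/2$, then $\mathsf L\ge cmn$.*

*Proof.* Fix a matrix $W$ with $m$ orthonormal columns, and write $B=OB_0O^\top$ with $O$ uniform in $SO(n)$. The function $O\mapsto\|B_0O^\top W\|_F=\|BW\|_F$ is $1$-Lipschitz and has mean at most $\sqrt{m/2}$. Success requires $\|BW\|_F\ge\sqrt{3m/4}$. By (F3), an output independent of $B$ succeeds with probability at most $e^{-cmn}$. Data processing applied to the success indicator gives $\mathsf L\ge cmn/2-\log2$. ∎

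## B Proof of Theorem 1

Assumption 2 ensures that $\gamma n\ge C(J+\log n)$. A *state* of Algorithm 1 consists of the transcript read so far and all records. It is *regular* when the stopping condition in step 2 holds. The initial state is regular because $f=1$.

**Lemma 2.** *Algorithm 1 terminates almost surely, and its final subspace satisfies*

$$\mathbb E\dim S\le\frac{2J\,I(A;\Pi)}{\gamma n-1}.$$

*At a regular state, every event $F$ decided by $J$ adaptive queries to $A$ at points of $\mathcal N$ has posterior probability at most $e^{\gamma n}\rho(F)+e^{-n}$.*

*Proof.* Let $\Phi\ge0$ be the relative entropy of the posterior with respect to $\rho$.

Consider a test in step 3 that succeeds with probability $q$. On success, the new density relative to the new reference law is $f/f_G$. On failure, it is $f/(1-q)$, restricted to the failure event. The expected change of $\Phi$ is therefore at most

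$$-q\gamma n+(1-q)\log\frac1{1-q}\le-q(\gamma n-1).$$

Reading a message $M$ increases $\mathbb E\Phi$ by $I(A;M\mid\text{state})$. The records are functions of $A$ and the preceding transcript. Hence this increase is at most $I(A;M\mid\text{preceding transcript})$, and these quantities sum to $I(A;\Pi)$.

Truncating the number of tests and using monotone convergence, we find that the expected number of successes is at most $I(A;\Pi)/(\gamma n-1)$. Every test has $q\ge\zeta$, so the expected number of tests is finite. Each success adds at most $2J$ dimensions.

For the last claim, split $F$ into disjoint events $F_G$ according to the tuple of queries made. The event $F_G$ is determined by $AG$. Its posterior probability is thus

$$\mathbb E_\rho[f_G\mathbf 1_{F_G}]\le e^{\gamma n}\rho(F_G)+\zeta.$$

Summing over $G$ completes the proof. ∎

Define the reflections $R_A=2A-I$ and $R_B=2B-I$, and put $Q=R_BR_A$.

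**Definition 3.** A pair of subspaces $S\subseteq V$ is *escaping for $(A,B)$* if $S$ is $A$-invariant, $V$ is $B$-invariant, $y\in V$, and

$$\|P_VQ^jv\|\le\eta\|v\|\qquad\text{for all }v\in V\ominus S\text{ and }1\le j\le J.$$

The orbit of $Q$ plays the role of the chain in classical oracle lower bounds (Nesterov 2004). The next proof uses the sequential conditioning familiar from matrix-vector lower bounds (Braverman et al. 2020).

**Lemma 3.** *Fix a regular state with subspace $S$, a projection $B$ of rank $n/2$, and a $B$-invariant subspace $V\supseteq S+\operatorname{span}(y)$ with $\dim V\le\gamma n$. Then $(S,V)$ is escaping for $(A,B)$ with posterior probability at least $1-e^{-\gamma n}$.*

*Proof.* Fix a unit vector $v\in V\ominus S$, and first draw $A$ from $\rho$.

Start with $E_0=S$ and $v_0=v$. Suppose that $A$ has been revealed on an invariant subspace $E_j$, and that $v_j\perp E_j$ has norm at most one. By (F2),

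$$R_Av_j=s_jv_j+r_jh_j,\qquad |r_j|\le1,$$

where $h_j$ is uniform on the unit sphere of $(E_j+\operatorname{span}(v_j))^\perp$. Let $W_j=V+E_j+\operatorname{span}(v_j)$, which has dimension at most $2\gamma n$.

Both reflections have trace zero, so $s_j$ and $\langle h_j,R_Bh_j\rangle$ have means $O(\gamma)$. The mean of $\|P_{W_j}R_Bh_j\|$ is $O(\sqrt\gamma)$. By (F3), except with probability $Ce^{-c\xi^2n}$,

$$|s_j|\le\xi,\qquad |\langle h_j,R_Bh_j\rangle|\le\xi,\qquad \|P_{W_j}R_Bh_j\|\le\xi.$$

Set $E_{j+1}=E_j+\operatorname{span}(v_j,h_j)$ and $v_{j+1}=P_{E_{j+1}^\perp}Qv_j$. The three bounds give

$$\|P_VQv_j\|\le2\xi,\qquad \|v_{j+1}-Qv_j\|\le3\xi.$$

Since $Q$ is an isometry, $\|Q^jv-v_j\|\le3j\xi$. Hence $\|P_VQ^jv\|\le3J\xi=\eta/8$ for $1\le j\le J$. For sufficiently small $c_0$, we obtain

$$\rho\Big(\max_{1\le j\le J}\|P_VQ^jv\|>\eta/8\Big)\le e^{-4\gamma n}.\tag{1}$$

To pass to the posterior, compute the orbit approximately by rounding to $\mathcal N$ before each application of $Q$. This takes $J$ queries and has error at most $J/n^2\le\eta/8$. Let $F$ be the event that one of the computed vectors has projection onto $V$ longer than $\eta/4$. By (1) and Lemma 2, its posterior probability is at most $e^{-3\gamma n}+e^{-n}$. Outside $F$, we have $\|P_VQ^jv\|\le\eta/2$ for $1\le j\le J$.

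Finally, take a union bound over a $1/2$-net of the unit sphere of $V\ominus S$ with at most $5^{\gamma n}$ points. Passing from the net to the sphere loses a factor of two. ∎

**Lemma 4.** *Suppose that $(S,V)$ is escaping for $(A,B)$, and let $e=P_{S^\perp}p$. Then*

$$\|e-Be\|^2\le\frac C\ell\|e\|^2,\qquad \operatorname{dist}(p',V)^2\ge\Big(1-\frac C\ell\Big)\|e\|^2.$$

*Proof.* Put $\mu=1+\lambda$. The optimality conditions of (P) give

$$\mu p=A(y-p'),\qquad \mu p'=B(y-p).\tag{2}$$

Let $M=\mu^2A-ABA$, so that $0\preceq M\preceq4I$. By (2), $Mp=A(\mu y-By)$. Since $P_S$ commutes with $A$, we have $Ae=e$ and

$$Me=Au_0,\qquad u_0=\mu y-By-(\mu^2I-B)P_Sp\in V.$$

*Step 1: an energy bound.* Let $u'=P_{S^\perp}u_0$ and $u=AP_Su_0+u'$. Then $u\in V$ and $Au=Me$. The escaping property gives

$$|\langle u',R_Au'\rangle|=|\langle R_Bu',Qu'\rangle|\le\eta\|u'\|^2,$$

so $\|Au'\|\ge\|u'\|/2$. As $AP_Su_0\in S$ and $Au'\perp S$, it follows that

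$$\|u\|\le2\|Me\|\le4\langle e,Me\rangle^{1/2}.$$

Also $\langle e,Me\rangle=\langle e,u\rangle\le\|P_Ve\|\,\|u\|$. Combining the two inequalities yields

$$\|u\|\le16\|P_Ve\|,\qquad \|e-Be\|^2\le\langle e,Me\rangle\le16\|P_Ve\|^2.\tag{3}$$

*Step 2: $P_Ve$ is small.* Assume $P_Ve\ne0$. Let $v=P_Ve/\|P_Ve\|\in V\ominus S$ and $a_k=AQ^kv$. The identities $R_AQ^k=R_BQ^{k+1}$ and $Q^{-j}R_A=R_AQ^j$ give

$$a_k=\tfrac12(Q^kv+R_BQ^{k+1}v),\qquad \langle a_j,a_k\rangle=\tfrac12\langle v,Q^{k-j}v\rangle+\tfrac12\langle R_Bv,Q^{j+k+1}v\rangle.$$

Thus $\|P_Va_k\|\le\eta$ for $1\le k\le\ell$, and $|\langle a_j,a_k\rangle|\le\eta$ for $1\le j<k\le\ell$. Moreover, $4ABA=A(2I+Q+Q^{-1})$, so

$$Ma_k=(\mu^2-1)a_k-\tfrac14(a_{k-1}-2a_k+a_{k+1}).$$

Let $\phi(x)=x(1-x/\ell)^2$ on $[0,\ell]$ and $\phi(x)=0$ for $x>\ell$. Put $b=\sum_{k=1}^\ell\phi(k)a_k$. Summation by parts gives

$$Mb=-\frac{\phi(1)}4a_0+\sum_{k=1}^\ell c_ka_k,\qquad c_k=(\mu^2-1)\phi(k)-\frac{\phi(k-1)-2\phi(k)+\phi(k+1)}4.$$

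The derivative of $\phi$ is $(4/\ell)$-Lipschitz, $0\le\phi\le4\ell/27$, and $\mu^2-1\le3/\ell^2$. Hence $|c_k|\le2/\ell$. Near-orthogonality then gives $\|\sum_kc_ka_k\|\le3/\sqrt\ell$.

We also have $Ab=b$ and $\|P_Vb\|\le\eta\ell^2$. By (3),

$$|\langle e,Mb\rangle|=|\langle u,b\rangle|\le16\eta\ell^2\|P_Ve\|=\tfrac1{32}\|P_Ve\|.$$

Since $\langle e,a_0\rangle=\|P_Ve\|$ and $\phi(1)\ge1/4$, we conclude that

$$\|P_Ve\|\le96\,\|e\|/\sqrt\ell.\tag{4}$$

*Step 3: conclusions.* The first claim follows from (3) and (4). By (2), $\mu p'+Be=B(y-P_Sp)\in V$. Since $P_V$ commutes with $B$,

$$\mu^2\operatorname{dist}(p',V)^2=\|Be\|^2-\|BP_Ve\|^2\ge\|e\|^2-17\|P_Ve\|^2.$$

The second claim follows from (4) and $\mu^{-2}\ge1-2/\ell^2$. ∎

**Proof of Theorem 1.** Assume $\mathsf L\le cn^2/\kappa^7$. Arrange the protocol in $R\le n^2$ rounds, padding with empty messages if necessary. In each round the environment speaks and party 1 replies, except that in round $R$ party 1 only computes $\widehat p=X_1\widehat w_1$.

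For the analysis, also run Algorithm 1 for $B$. This gives a subspace $T_t$ after the environment's $t$-th message. We have $I(A;\Pi)\le\mathsf U$, $I(B;\Pi)\le\mathsf L$ and $\gamma^2/J=\Theta(\ell^{-13})$. By Lemma 2 and Markov's inequality, with probability at least $0.98$ all the subspaces $S_t,T_t$ have dimension at most $\gamma n/5$.

*Progress is slow.* Let $V_t$ be the smallest $B$-invariant subspace containing $S_{t-1}$, $T_t$ and $y$. Let $V_t'$ be the smallest $A$-invariant subspace containing $T_t$, $S_t$ and $y$, where $\widehat p$ replaces $S_t$ when $t=R$. Closing under a projection at most doubles the dimension, so on the event above both have dimension at most $\gamma n$.

By (F1), given the state of party 1 after round $t-1$, the pair $(B,V_t)$ is independent of $A$. Likewise, given the environment's state after its $t$-th message, the pair $(A,V_t')$ is independent of $B$. We may therefore apply Lemma 3 on both sides. Except with additional probability $2Re^{-\gamma n}$, every $(S_{t-1},V_t)$ is escaping for $(A,B)$ and every $(T_t,V_t')$ is escaping for $(B,A)$.

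Put $e_t=P_{S_t^\perp}p$. Lemma 4 and its symmetric version give

$$\operatorname{dist}(p,V_t')^2\ge\Big(1-\frac C\ell\Big)\operatorname{dist}(p',T_t)^2\ge\Big(1-\frac C\ell\Big)^2\|e_{t-1}\|^2.\tag{5}$$

For $t<R$, the left side is at most $\|e_t\|^2$. For $t=R$, it is at most $\epsilon^2$ whenever the protocol is accurate. In that case $\|e_{R-1}\|\le2\epsilon$.

*The initial distance is large.* By (F3), with probability $1-e^{-cn}$,

$$4\|p\|\ge\|Mp\|=\|A(\mu y-By)\|\ge0.4.$$

Thus $\|e_0\|\ge1/10$. All the events used so far hold together with probability at least $1/2$, and we work on their intersection.

*Peeling succeeds.* We have $\|\widehat e_t-e_t\|\le\epsilon$ for every $t$. In particular, $\|\widehat e_{R-1}\|^2\le9\epsilon^2<\epsilon/4$.

If $\|\widehat e_t\|^2\ge\epsilon/4$, then $\epsilon\le2\|\widehat e_t\|/\ell$, because $\epsilon\le\ell^{-2}$. For such $t$, Lemma 4 and (5) give an absolute constant $K$ with

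$$\|\widehat e_{t+1}\|^2\ge\Big(1-\frac K\ell\Big)\|\widehat e_t\|^2,\qquad \|\widehat e_t-B\widehat e_t\|^2\le\frac K\ell\|\widehat e_t\|^2.\tag{6}$$

The condition $\kappa\ge C\sigma^{-4}$ ensures $\theta\le1/4$. So whenever $\|\widehat e_{t_j}\|^2\ge\epsilon$, the time $t_{j+1}$ exists and

$$\|\widehat e_{t_{j+1}}\|^2\ge(1-2\theta)\|\widehat e_{t_j}\|^2\ge\epsilon/2.$$

The difference $b_j=\widehat e_{t_j}-\widehat e_{t_{j+1}}$ lies in $S_{t_{j+1}}\ominus S_{t_j}$, so these differences are mutually orthogonal. By Pythagoras' theorem, $\|b_j\|^2\ge\theta\|\widehat e_{t_j}\|^2$. By (6),

$$\|b_j-Bb_j\|\le2\sqrt{K/\ell}\,\|\widehat e_{t_j}\|\le\sigma\|b_j\|.$$

Since $\|\widehat e_0\|^2\ge1/200$, the number of outputs is at least

$$\frac{\log(1/(200\epsilon))}{4\theta}\ge c\,\sigma^2\sqrt\kappa\log(1/\epsilon).$$

Taking $\sigma=1/2$ and applying Lemma 1 gives the bound on $\mathsf L$. ∎

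## C Proof of Theorem 2

Let $T=\lceil C\sqrt\kappa\log(1/\epsilon)\rceil$ and $\epsilon_1=e^{-\tau T/2}$, and let $\eta_0$ be a small absolute constant. To quantize $v$, send the least integer $k\ge0$ with $\|v\|\le2^k\epsilon_1$. Also send the point nearest to $v/(2^k\epsilon_1)$ in a fixed $\eta_0/2$-net of the unit ball. This takes $O(n+\log(k+2))$ bits and has error at most $\eta_0(\|v\|+\epsilon_1)$.

The quantization error is exactly $\varepsilon^i_t=\widehat x^i_t-x^i_t$. Hence

$$\|\varepsilon^i_t\|\le2\eta_0(\|m^i_t\|+\epsilon_1).\tag{7}$$

For sequences, define $\|v\|_*^2=\sum_{t\le T}e^{\tau t}\|v_t\|^2$. By Parseval's identity, a causal filter analytic on $|z|\le e^{\tau/2}$ has operator norm at most its supremum on that disc.

**Lemma 5.** *The filter $\chi=D+NH$ satisfies $\|\chi^{-1}\|_*\le16\kappa$ and $\|\chi^{-1}D^2\|_*\le C$.*

*Proof.* Consider an eigenvalue $(2+\lambda)s$ of $H$, where $s\in[\tau^2,1]$. On its eigenspace,

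$$\chi=1-(1+\beta)(1-s)z+\beta(1-s)z^2.$$

The discriminant is nonpositive because $4\beta/(1+\beta)^2=1-\tau^2$. Thus $\chi=(1-rz)(1-\bar rz)$, with $|r|=\sqrt{\beta(1-s)}\le e^{-\tau-s/2}$. On the disc,

$$|\chi|\ge\big(1-e^{-(\tau+s)/2}\big)^2\ge(\tau+s)^2/16,$$

which proves the first claim. Since $|D-\chi|\le Cs$, we also have $|D^2/\chi|\le2|\chi|+Cs^2/|\chi|\le C$. ∎

**Proof of Theorem 2.** Let $\varepsilon=\varepsilon^1+\varepsilon^2$. Write $\bar y$ and $\bar\alpha$ for the sequences equal to $y$ and $\alpha$ at all nonnegative times. Note that $D\bar y=(y,-\beta y,0,\dots)$.

Adding the two recursions gives $\chi\widehat x=D\varepsilon+N\bar y$. By Lemma 5,

$$\|D\widehat x\|_*\le C\|\varepsilon\|_*+C\kappa.$$

The messages satisfy $m^i=-NDg^i+D^2\varepsilon^i$. Hence

$$\|m^i\|_*\le C(\|\varepsilon^1\|_*+\|\varepsilon^2\|_*+\kappa).$$

For small $\eta_0$, this and (7) imply $\|\varepsilon^i\|_*+\|m^i\|_*\le C\kappa$.

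Next, $\widehat x-\bar\alpha=\chi^{-1}D(\varepsilon-\bar\alpha)$ and $\|\alpha\|\le\kappa$. Therefore

$$\|\widehat x_T-\alpha\|\le C\kappa^2e^{-\tau T/2}\le\epsilon,$$

and both blocks are accurate. Every exponent $k$ is $O(\log(1/\epsilon))$, so each message has $O(n)$ bits. The leakage is at most the number of bits received, and the bound on reconstruction follows from Lemma 1. ∎

## D Proof of Theorem 3

The idea is as follows. If two feature matrices fit the same transcript, security makes the posterior of the labels nearly invariant under a linear map built from them. That map expands some direction unless the two matrices almost coincide, and a bounded distribution cannot be nearly invariant under an expanding map.

**Hard instance.** Let $A$ be a uniformly random projection of rank $n/2$. Set $X_1=((I+A)/2)^{1/2}$ and $X_2=sI$, where $s\in\{0,1\}$. Define

$$H_A=\frac{3I+A}2,\qquad g_A=I+H_A^{-1}=\frac53I-\frac16A.$$

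Then $\alpha=(H_A+sI)^{-1}y$. The inputs $(A,0,y)$ and $(A,1,g_Ay)$ have the same $\alpha$, and both are valid when $\|y\|\le3/5$.

Put $\epsilon_0=1/(360n)$. Let party 1 append two items to the transcript:

- the vector $\widehat\alpha$ obtained by rounding $X_1^{-1}\widehat w_1$ to an $\epsilon_0$-net of the ball of radius two;
- a flag stating whether $\|H_A\widehat\alpha\|\le1/2$.

Both are functions of its view, so security is preserved. The upload becomes $\mathsf U'=\mathsf U+O(n\log n)$. With probability at least $1-\delta$, we have $\|\widehat\alpha-\alpha\|\le3\epsilon_0$.

By (F1), a transcript $\pi$ has probability $a_\pi(A)b_\pi(s,y)$, where each factor is the product of one side's transition probabilities. Let $\bar a_\pi=\mathbb E_Aa_\pi(A)$. Replacing the messages of party 1 by uniform bits shows that $\sum_\pi b_\pi(s,y)\le2^{\mathsf U'}$. Hence transcripts with $\bar a_\pi<\delta2^{-\mathsf U'}$ have total probability at most $\delta$.

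Call $\pi$ *admissible* if its flag is on and $\bar a_\pi\ge\delta2^{-\mathsf U'}$. For independent uniformly random projections $A,A'$, define

$$K_s(A,A',y)=\sum_{\pi\text{ admissible}}\frac{a_\pi(A)\,a_\pi(A')}{\bar a_\pi}\,b_\pi(s,y)\ \le\ \frac{2^{\mathsf U'}}\delta.\tag{8}$$

This is the density obtained by running the protocol on $A$, resampling $A'$ from the posterior given the transcript, and keeping only admissible transcripts. It is symmetric in $A$ and $A'$.

Let $\Omega$ be the centered ball of radius $1/2+12\epsilon_0$, and let $\nu$ be Lebesgue measure scaled so that $\nu(\Omega)=1$. Put

$$F(y)=K_0(A,A',y)\,\mathbf 1_\Omega(y),\qquad g=g_{A'}^{-1}g_A.$$

Since $\det g=1$, the map $g$ preserves $\nu$.

**Lemma 6.** *With expectations taken over $A$ and $A'$,*

$$\mathbb E\int F\,d\nu\ge\frac12,\qquad \mathbb E\int(F-F\circ g)_+\,d\nu\le6\delta.$$

*Proof.* If $s=0$ and $\|y\|\le1/2-6\epsilon_0$, an accurate run turns the flag on. These vectors have $\nu$-measure at least $(1-36\epsilon_0)^n\ge0.9$. The first expectation is therefore at least $0.9(1-2\delta)\ge1/2$.

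For every $A$ and $y\in\Omega$, security gives

$$\mathbb E_{A'}\big|K_0(A,A',y)-K_1(A,A',g_Ay)\big|\le\sum_\pi a_\pi(A)\big|b_\pi(0,y)-b_\pi(1,g_Ay)\big|\le2\delta.$$

The same holds with $A$ and $A'$ exchanged. Integrate both inequalities, and substitute $gy$ for $y$ in the second. Since $g_{A'}g=g_A$, the two $K_1$ terms coincide, and the triangle inequality gives

$$\mathbb E\int_{\Omega\cap g^{-1}\Omega}|F-F\circ g|\,d\nu\le4\delta.$$

It remains to bound the mass of $F$ where $gy\notin\Omega$. In the resampling experiment, both $(A,\pi)$ and $(A',\pi)$ are distributed as honest runs. So, except for mass $2\delta$, the vector $\widehat\alpha$ is within $3\epsilon_0$ of both $H_A^{-1}y$ and $H_{A'}^{-1}y$. In that case the flag implies $\|y\|\le1/2+6\epsilon_0$, and

$$\|gy-y\|=\big\|g_{A'}^{-1}(H_A^{-1}y-H_{A'}^{-1}y)\big\|\le6\epsilon_0.$$

Hence $gy\in\Omega$. ∎

**Proof of Theorem 3.** Let $k=\lfloor1/(24\delta)\rfloor$. Since $g$ preserves $\nu$, telescoping Lemma 6 gives

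$$\mathbb E\int(F-F\circ g^k)_+\,d\nu\le6k\delta\le\frac14.$$

The function $F\circ g^k$ vanishes outside $g^{-k}\Omega$. Thus $F$ has expected mass at least $1/4$ on $\Omega\cap g^{-k}\Omega$. By (8),

$$\frac14\le\frac{2^{\mathsf U'}}\delta\,\mathbb E\,\nu(\Omega\cap g^{-k}\Omega).\tag{9}$$

Let $r=\delta^{1/4}$, and suppose $\|A-A'\|\ge r$. The difference of two projections of equal rank has a spectrum symmetric about zero. So some unit vector $v$ satisfies $v^\top(A'-A)v\ge r$. The largest eigenvalue of $g$ is then

$$\max_{x\ne0}\frac{x^\top g_Ax}{x^\top g_{A'}x}\ge1+\frac r{10}.$$

A corresponding left eigenvector shows that $\Omega\cap g^{-k}\Omega$ lies in a slab of relative width $(1+r/10)^{-k}$. Its $\nu$-measure is at most $n(1+r/10)^{-k}$. Together with (F4), this gives

$$\mathbb E\,\nu(\Omega\cap g^{-k}\Omega)\le(C\delta^{1/4})^{n^2/4}+n\,e^{-c\delta^{-3/4}}\le\delta^{n^2/20}.$$

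The last step uses $\delta\le n^{-3}$, which implies $\delta^{-3/4}\ge n^2\delta^{-1/12}$. Substituting into (9) and subtracting the $O(n\log n)$ appended bits proves $\mathsf U\ge cn^2\log(1/\delta)$.

For the upper bound, party 1 replaces $X_1$ by the $n\times n$ matrix $(X_1X_1^\top)^{1/2}$. The two optimal blocks differ by a partial isometry that it knows. It uploads this matrix with entrywise precision $(\epsilon\delta/(n\kappa))^C$.

The mediator solves the rounded problem and adds independent Gaussian noise to the first block, with standard deviation

$$\varsigma=\frac{c\,\epsilon}{\sqrt{n+\log(1/\delta)}}.$$

It returns the result rounded to accuracy $\epsilon/4$.

The solution of (P) is $\mathrm{poly}(\kappa)$-Lipschitz in the features. The mean of the noisy block is therefore within $\delta\varsigma/2$ of the exact block, which depends only on $X_1$ and $\alpha$. Gaussians with covariance $\varsigma^2I$ whose means differ by at most $\delta\varsigma$ are within total variation distance $\delta$. Finally, the noise has norm at most $\epsilon/2$ with probability at least $1-\delta$. Both conditions of Definition 2 hold. ∎
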